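# Order-Optimal Caching and Coded Delivery for Tree-Correlated Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassanzadeh, Tulino, Llorca and Erkip proposed to exploit correlation in a caching network by compressing the library against a few reference files, and gave a cut-set lower bound. We determine how far both results can be improved for information-stable tree libraries. In these, the files descend from a common ancestor through independent but otherwise arbitrary modifications, and no ancestor is longer than a file. For any number of files and receivers and any popularity distribution, a new lower bound and a layered reference scheme match within an absolute constant factor in each of rate and memory. Up to this factor, the rate-memory region depends on the library only through its pairwise conditional entropies. On one such library with $n$ receivers, the least sum of rate and memory is $\Theta(\log n)$, while the earlier upper bound is at least $\sqrt n$ and cut-set bounds give at most 4. For memoryless libraries without a tree, one receiver and uniform demands, we also find the exact worst-case trade-off under the earlier correlation hypothesis, subject to two integrality conditions.

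## I. Introduction and Setup

A sender holds files $W_f$, $f\in\mathcal F=\{1,\dots,m\}$, each uniform on $\{0,1\}^F$ but possibly dependent on the others. It reaches $n$ receivers through one error-free broadcast link. Every receiver first fills a cache of $MF$ bits. The receivers then request files independently according to a distribution $\mathbf q$, and the sender serves them with a codeword of average length $RF$.

For independent files, coded multicast [2], [3] is optimal within a factor of about two under uniform demands [4], [5]. Nonuniform demands are treated in [6]–[8].

For correlated files, Hassanzadeh *et al.* [1] introduced the scheme Comp-CACM. It keeps some files whole (I-files), compresses every other file against one I-file (P-files), and applies coded multicast to the result. They also gave a cut-set bound, but did not bound the gap between the two. Other work treats a single cache [9], [10], two files or three files with two receivers [11], general inner and outer bounds [12], and files built from shared blocks or linear combinations [13]–[15]. We know of no constant-factor characterization for general $m$ and $n$, even when the files form a Markov chain of successive versions.

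The goal of this paper is to find out when compression against a single reference file is the right architecture. Our results are as follows.

- Theorem 1 is a lower bound that needs no tree structure. It adds the contributions of receiver groups of all sizes, whereas a cut-set bound uses one group.
- Theorem 2 bounds the rate of a scheme with a base layer and at most $\log_2 n$ further layers of references. Its design uses only $n$, $\mathbf q$ and the pairwise conditional entropies.
- Theorem 3, the main result, concerns information-stable tree libraries. If any scheme achieves $(R,M)$ with $R,M>0$, the layered scheme achieves $(155R,150M)$. Both coordinates are scaled, and the constants are not optimized.
- Theorem 4 keeps only the hypothesis of [1], that each file is close to $\kappa$ files. For memoryless libraries, uniform demands and one receiver, it gives the exact worst case under two integrality conditions.

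Section II formulates the problem and Section III states the lower bound. Section IV presents the scheme and its optimality. Section V compares the results with [1], and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

**Notation:** We write $[x]^+=\max\{x,0\}$, $W_S=(W_f:f\in S)$, $q(S)=\sum_{f\in S}q_f$ and $\beta=e/(e-1)<1.582$.

A library specifies a joint distribution of the files for each $F$. Throughout, libraries are *information stable*: for every $S\subseteq\mathcal F$, the variable $-\frac1F\log_2 P(W_S)$ converges in probability and in mean to a number $h(S)$. We put $h(S|T)=h(S\cup T)-h(T)$. Stability holds for *memoryless* libraries, in which the files consist of symbols of a fixed number of bits and the $m$-tuples of symbols are i.i.d. across positions.

A caching scheme has three components.

- **Cache encoder:** receiver $u$ stores a function $Z_u\in\{0,1\}^{MF}$ of the library.
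- **Multicast encoder:** the codeword $X$ is a variable-length function of the library and the demands.
- **Decoders:** receiver $u$ estimates its file from $X$, $Z_u$ and the demands.

**Definition 1.** A pair $(R,M)$ is *achievable* if a sequence of schemes has cache size at most $(M+o(1))F$, expected codeword length at most $(R+o(1))F$, and vanishing error probability as $F\to\infty$. The least achievable rate at memory $M$ is $R(M)$.

Probabilities and expectations are over the demands and the library, as in [11]. Our lower bounds therefore also hold for the stricter criterion of [1], which takes the worst library realization.

Let $d(f,g)=h(f|g)$. All files have the same entropy, so $d$ is symmetric. It is at most 1 and satisfies the triangle inequality. The *$\delta$-ensemble* of $f$ in [1] is the ball $\{g:d(f,g)\le\delta\}$.

We add a null file $0$ at distance 1 from every file. Define
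$$d(f,S)=\min_{g\in S\cup\{0\}}d(f,g),$$
and let $\tau(S)$ be the weight of a minimum spanning tree on $S\cup\{0\}$.

By stability, $W_f$ has a description of $(d(f,g)+o(1))F$ bits from which it can be recovered given $W_g$, with vanishing error probability. We call this the *P-file of $f$ with reference $g$*. An I-file is a P-file with reference $0$.

**Definition 2.** A library is a *tree library* if, for each $F$, there is a rooted tree with a random $F$-bit string $V_v$ at each node $v$, such that:

1. each non-root string is generated from its parent's string by an arbitrary channel, independently across edges;
2. each file is the string at some node.

**Example 1.** Independent files, independent correlated pairs as in the examples of [1], and Markov chains of versions are tree libraries. So are branching histories of personalized copies, provided each file is uniform. The channels need not be linear or act symbol by symbol. The ancestors need not be uniform, belong to the library, or be known to the sender.

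## III. Lower Bound

The bound splits the total demand $n\mathbf q$ into $n$ distributions and samples files from each.

**Theorem 1.** *Let $\pi_1,\dots,\pi_n$ be distributions on $\mathcal F$ with $\sum_\ell\pi_\ell=n\mathbf q$. Let $\lambda>0$ and $t_\ell=\lceil\ell/\lambda\rceil$. Let $T_\ell$ be the set of files seen in $t_\ell$ draws from $\pi_\ell$, all draws being independent, and let $T_{<\ell}=\bigcup_{j<\ell}T_j$. For every library, every achievable pair satisfies*
$$\beta R+\lambda M\ \ge\ \sum_{\ell=1}^n\frac{\mathbb E\,h(T_\ell|T_{<\ell})}{t_\ell}.\tag{1}$$

*Proof:* See Appendix A. ∎

The proof combines the successive decoding inequality of [4], [5] with Han's inequality [16]. Adding several cut-set terms by means of a subset entropy inequality goes back, for independent files, to [8].

## IV. Layered Library Compression and Coded Multicast

The scheme has one parameter $\lambda\in\{2^j:j\in\mathbb Z\}$, the price of memory in units of rate. It works in three steps.

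- *Step 1:* A base set of files is compressed along a spanning tree. Each further layer of references is compressed against the previous layer.
- *Step 2:* The layers are cached in geometrically decreasing fractions.
- *Step 3:* Each receiver obtains a chain of references by coded multicast, and then one last P-file by unicast.

Compression along a spanning tree is classical [17]–[19]. The layers follow Dudley's chaining [20].

### A. Layered Library Compressor

Put
$$c=\min\{1,\lambda\},\qquad k=\min\{n,\max\{1,\lambda\}\},\qquad \ell_i=2^ik,$$
and let $L$ be the least positive integer with $\ell_L\ge n$. The cost of the base layer is
$$A=\min_{S\subseteq\mathcal F,\ \theta\ge0}\Big\{c\,\tau(S)+k\theta+n\sum_f q_f\,[d(f,S)-\theta]^+\Big\}.\tag{2}$$

For $1\le i<L$, let $\delta_i$ be the least $\delta$ for which some union of at most $\ell_i^2/\lambda$ $\delta$-ensembles has popularity at least $1-\ell_i/n$. Such a union misses at most $\ell_i$ requests on average. Define
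$$\Sigma=\sum_{i=1}^{L-1}\ell_i\delta_i,\qquad \Gamma(\lambda)=A+\Sigma.\tag{3}$$

**Example 2.** Take independent, equally popular files and $1/m\le\lambda\le1$. Then $A=1$. Also $\delta_i=1$ if $\ell_i^2<\lambda m(1-\ell_i/n)$, and $\delta_i=0$ otherwise. So $\Gamma(\lambda)$ has order $\min\{n,\sqrt{\lambda m}\}$, in agreement with the familiar rate $\min\{n,m/M\}$.

Let $(S,\theta)$ attain (2), and set
$$S_0=S\cup\{0\},\qquad \delta_0=\theta,\qquad G_0=\{f:d(f,S)\le\theta\}.$$
The base layer consists of the P-files along a minimum spanning tree of $S_0$ rooted at $0$. Its total length is $\tau(S)$.

For $1\le i<L$, take ensembles that attain $\delta_i$, and let $G_i$ be the part of $G_{i-1}$ that they cover. Let $S_i$ contain the centers of those ensembles that meet $G_i$. Set $G_L=\emptyset$.

Every file of $G_i$ is within $\delta_i$ of a member of $S_i$. Every $g\in S_i$ is within $\delta_i$ of a file of $G_i\subseteq G_{i-1}$, and hence within
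$$w_i=\delta_i+\delta_{i-1}$$
of a member of $S_{i-1}$. We take that member as the reference of $g$. Layer $i$ consists of the resulting P-files, padded to length $w_i$.

### B. Cache Encoder

If $\lambda\le1$, every receiver stores the base layer. Otherwise it stores none of it.

For the other layers we use the following result of [3]. Suppose each receiver stores a fraction $\mu$ of each of a collection of strings of length $wF$, using decentralized placement. Then any demand of one string per receiver can be served at rate $w\varrho(\mu)$, where
$$\varrho(\mu)=\sum_{u=1}^n(1-\mu)^u\le\frac1\mu.\tag{4}$$
The delivery only adds bits modulo two, so the strings need not be independent. We store layer $i$ with $\mu=1/\ell_i$.

### C. Coded Multicast Encoder

If $\lambda>1$, the sender first broadcasts the base layer. In both cases all receivers then know $W_S$.

A receiver requesting $f\notin G_0$ is sent the P-file of $f$ with the nearest reference in $S_0$.

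Any other request lies in $G_{i-1}\setminus G_i$ for some $1\le i\le L$. The receiver is assigned a member of $S_{i-1}$ within $\delta_{i-1}$ of its file. Following references from that member back to $S_0$ takes one P-file from each of the layers $1,\dots,i-1$. These are delivered by one coded multicast per layer, shared by all receivers. The last P-file, of length at most $\delta_{i-1}$, is sent by unicast.

### D. Rate Upper Bound and Order Optimality

**Theorem 2.** *For every library, the layered scheme achieves $(R,M)=(5\Gamma(\lambda),\,3\Gamma(\lambda)/\lambda)$.*

*Proof:* Layer $i$ holds at most $\ell_i^2/\lambda$ strings. By (4), it adds at most $\ell_iw_i$ to each of $R$ and $\lambda M$. Since $\ell_i=2\ell_{i-1}$,
$$\sum_{i=1}^{L-1}\ell_iw_i\le2k\theta+3\Sigma.$$

We have $n\,q(\mathcal F\setminus G_0)\le k$, since otherwise a slightly larger $\theta$ would decrease (2). The unicasts for requests outside $G_0$ therefore cost at most $k\theta+n\sum_fq_f[d(f,S)-\theta]^+$.

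Next, $n\,q(G_{i-1}\setminus G_i)\le\ell_i$ for $1\le i\le L$. So the other unicasts cost at most $\sum_{i=1}^L\ell_i\delta_{i-1}=2k\theta+2\Sigma$.

Finally, the base layer adds $c\tau(S)$ to one of $R$ and $\lambda M$. In total,
$$R\le A+4k\theta+5\Sigma,\qquad \lambda M\le c\tau(S)+2k\theta+3\Sigma.$$
The claim follows from $c\tau(S)+k\theta\le A$. ∎

To match Theorems 1 and 2, we must bound joint entropies from below by pairwise ones. This is the only place where the tree is used.

**Lemma 1.** *In a tree library, $\tau(S)\le2h(S)$ for every $S\subseteq\mathcal F$.*

*Proof:* Fix $F$ and a nonempty $S$. Attach a copy of each file of $S$ to its node as a new leaf. Delete the nodes that have no such leaf below them.

We run a tournament from the leaves up. A leaf is won by its own file. At an inner node $v$, the winners of the children compete. One with the least $H(W_f|V_v)$ wins $v$, and the others lose at $v$. Let $f_0$ win the root. Every other $f\in S$ loses at exactly one node $v(f)$.

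List $f_0$ first, and then the other files by nondecreasing depth of $v(f)$. Consider $f\ne f_0$ and the child of $v(f)$ that $f$ won. Every other file below that child lost at a node deeper than $v(f)$, so it comes after $f$. The files before $f$ are thus independent of $W_f$ given $V_{v(f)}$. The chain rule gives
$$H(W_S)\ge F+\sum_{f\ne f_0}H(W_f|V_{v(f)}).\tag{5}$$

Now join $f_0$ to $0$, and join every other $f$ to the winner $g$ of $v=v(f)$. Since $g$ precedes $f$ in the list, these edges form a spanning tree. From $H(V_v)\le F=H(W_g)$ we get $H(V_v|W_g)\le H(W_g|V_v)$. Since $g$ beat $f$,
$$H(W_f|W_g)\le H(W_f|V_v)+H(V_v|W_g)\le2H(W_f|V_v).$$
By (5), the spanning tree weighs at most $2H(W_S)$ bits. Divide by $F$ and let $F\to\infty$. ∎

**Theorem 3.** *Consider a tree library, with any $m$, $n$ and $\mathbf q$. For every achievable $(R,M)$ and every $\lambda\in\{2^j:j\in\mathbb Z\}$,*
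$$\Gamma(\lambda)\le12(\beta R+\lambda M).\tag{6}$$
*Consequently,*
$$\frac{\Gamma(\lambda)}{19}\ \le\ \inf_{M\ge0}\{R(M)+\lambda M\}\ \le\ 8\,\Gamma(\lambda).\tag{7}$$
*Moreover, if any scheme achieves $(R,M)$ with $R,M>0$, the layered scheme achieves $(155R,150M)$.*

*Proof:* Inequality (6) is proved in Appendix B. With Theorem 2 and $12\beta<19$, it gives (7). For the last claim, choose $\lambda$ with $R/2<\lambda M\le R$. Then
$$5\Gamma(\lambda)\le60(\beta+1)R<155R,\qquad 3\Gamma(\lambda)/\lambda\le36(2\beta+1)M<150M.\qquad∎$$

On tree libraries, then, coded placement, synthetic references and joint compression against many references together gain at most a constant factor in each coordinate.

## V. Examples and Discussions

### A. The Gap to Comp-CACM and to Cut-Set Bounds

**Example 3.** Let $K\ge1$, $n=2^K$ and $m=4^K$, with uniform demands. Take the complete 4-ary tree of depth $K$. Each node at depth $i\ge1$ carries an independent uniform block of $2^{-i}F$ bits, and the root carries $2^{-K}F$ bits. A file is the concatenation of the blocks on a root-to-leaf path. This is a tree library, with $V_v$ the zero-padded concatenation down to $v$.

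*The optimum.* Apply Theorem 1 with $\lambda=1$ and $\pi_\ell=\mathbf q$. Fix $1\le i\le K$ and $\ell\le2^i$. A draw of $T_\ell$ is preceded by fewer than $\ell(\ell+1)/2\le\frac34 4^i$ draws. It therefore reveals a new block of depth $i$ with probability at least $1/4$. Summing over $\ell\le 2^i$, each depth contributes at least $1/4$ to (1), so
$$\beta R+M\ge K/4.$$
Conversely, store the root block and a fraction $2^{-i}$ of each block of depth $i$. By (4), this achieves $(R,M)=(K,K+1)$. The least value of $R+M$ is thus $\Theta(\log n)$. By Theorems 2 and 3, the layered scheme attains this order.

*Cut-set bounds.* Let any $\ell$ receivers pool their caches, of total size $2\ell$, and drop the other receivers. The pool can hold the root block and all blocks with $2^i\le\ell$. Less than $2/\ell$ of each file is then missing, so rate 2 suffices. Hence no bound obtained by pooling one set of caches can exclude $(R,M)=(2,2)$, however many transmissions it combines. This covers the argument of [1, Theorem 1].

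*Comp-CACM.* For any $\delta$, the ensembles are the subtrees at some depth $j$, where $\delta\ge2^{-j}-2^{-K}$. The bound of [1, Theorem 2] is an infimum of the smaller of two rates. One is
$$\bar m=m\big(1-(1-1/m)^n\big)\ge n-\tfrac12.$$
The other is $\varrho(\mu_I)+\delta\varrho(\mu_P)$, at memory $4^j\mu_I+\delta(m-4^j)\mu_P$.

For $N\le n^2$ and $a=\lfloor\sqrt N\rfloor$, we have $\varrho(\mu)\ge\sum_{u\le a}(1-u\mu)\ge a-N\mu$. So the second rate plus its memory is at least
$$2^j+\delta\big\lfloor\sqrt{m-4^j}\big\rfloor.$$
This equals $n$ if $j=K$, and is at least $2^j+2^{-j-2}n\ge\sqrt n$ if $j<K$. Every point of that bound therefore has $R+M\ge\sqrt n$.

### B. Libraries Without a Tree

**Example 4.** Let $U,U'$ be independent and uniform in $\mathrm{GF}(2^F)$, and let $W_f=U+a_fU'$ with distinct constants $a_f$. The distances $d(f,g)$ are those of independent files, yet $R(2)=0$. This library is a second-order Markov chain, and it also descends from one ancestor of $2F$ bits. So Theorem 3 extends to neither of these two larger classes.

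Without a tree, we can still ask what pairwise information guarantees. Fix $\delta\in[0,1]$ and an integer $2\le\kappa\le m$, and take uniform demands. Let $R^*(M)$ be the supremum of $R(M)$ over memoryless libraries of $m$ files in which every $\delta$-ensemble has at least $\kappa$ files. This is the correlation hypothesis of [1, Theorem 2].

The memory constraint in that theorem counts $m/\kappa$ I-files, but so few do not always cover the library. For instance, let four files consist of the pairs $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$ of four independent half-size blocks. Then $\delta=1/2$ gives $\kappa=3$, yet two I-files are needed. The next theorem shows that memory $m/\kappa$ suffices all the same, if each file is compressed against all cached references jointly.

**Theorem 4.** *Let $\bar\delta=\delta(1-1/\kappa)$. Then $R^*(m/\kappa)\le n\bar\delta$.*

*If $m/\kappa$ and $(\kappa-1)\delta$ are integers, then also $R^*(m/\kappa)\ge\bar m\,\big(\bar\delta-\frac{n-1}{\kappa}\big)$, where $\bar m=m(1-(1-1/m)^n)$. Under the same conditions, for $n=1$ and all $M\ge0$,*
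$$R^*(M)=\max\Big\{1-(1-\bar\delta)\frac{\kappa M}{m},\ \ \bar\delta+\frac1\kappa-\frac Mm,\ \ 0\Big\}.\tag{8}$$

*Proof:* See Appendix C. ∎

In particular, under these integrality conditions, the rate $n\delta$ stated in [1] for $M=m/\kappa$ is asymptotically the best possible guarantee when $n=o(\delta\kappa)$.

## VI. Conclusion

For information-stable tree libraries, compression against one reference is order-optimal once the references are arranged in layers. The pairwise conditional entropies then determine the rate-memory region within a constant factor in each coordinate, for every popularity distribution. The Comp-CACM bound can miss this region by a polynomial factor in $n$, and cut-set bounds by a logarithmic one. We leave open the best constants, an efficient choice of the layers, and the exact form of $R^*(M)$ for $n\ge2$.

## Appendix A: Proof of Theorem 1

Entropies are computed for fixed values of the auxiliary random choices, and $\mathbb E$ averages over these choices. Let $f_\ell$ be the first draw of $T_\ell$. Let $\sigma$ be a uniformly random ordering of the receivers, independent of the draws. Put
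$$Y_\ell=(Z_{\sigma(1)},\dots,Z_{\sigma(\ell)}),\qquad \gamma_\ell=\mathbb E\,H(W_{f_\ell}|Y_\ell,W_{f_1},\dots,W_{f_{\ell-1}}).$$

*Rate.* We generate $\sigma$ together with a demand vector. Give each receiver an independent uniform label in $\{1,\dots,n\}$, and let $O$ be the set of labels used. For $\ell\in O$, let $\sigma(\ell)$ be a uniformly chosen receiver with label $\ell$. Complete $\sigma$ to a bijection uniformly at random. By symmetry among the receivers, $\sigma$ is uniform and independent of $O$. Also
$$\Pr(\ell\in O)=1-(1-1/n)^n\ge1/\beta.$$

For $\ell\in O$, receiver $\sigma(\ell)$ requests $f_\ell$. Every other receiver makes a fresh draw from the distribution indexed by its label. Since $\frac1n\sum_\ell\pi_\ell=\mathbf q$, the requests are i.i.d. with law $\mathbf q$. Let $X$ be the codeword for this demand. Describing its length costs $O(\log F)$ bits on average, so $\mathbb E\,H(X)\le RF+o(F)$.

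Let $x_\ell=H(X|Y_\ell,W_{f_1},\dots,W_{f_\ell})$ and $x_0=H(X)$. Then
$$x_{\ell-1}-x_\ell\ge I(X;W_{f_\ell}|Y_\ell,W_{f_1},\dots,W_{f_{\ell-1}})\ge0.$$
For $\ell\in O$, the file $W_{f_\ell}$ can be decoded from $X$ and $Y_\ell$. By Fano's inequality, the mutual information is then at least $H(W_{f_\ell}|Y_\ell,W_{f_1},\dots,W_{f_{\ell-1}})-o(F)$. Sum over $\ell$ and average. Since $O$ is independent of $\sigma$ and the draws,
$$\sum_\ell\gamma_\ell\le\beta RF+o(F).\tag{9}$$

*Memory.* Han's inequality [16] states that, for any $V$, the average of $H(Z_u:u\in J\,|\,V)/\ell$ over all sets $J$ of $\ell$ receivers is nonincreasing in $\ell$. Put
$$z_\ell=\tfrac1\ell\,\mathbb E\,H(Y_\ell|W_{T_{<\ell}}),\qquad z'_\ell=\tfrac1\ell\,\mathbb E\,H(Y_\ell|W_{T_{\le\ell}}).$$
Then $z_1\le MF+o(F)$, $z_{\ell+1}\le z'_\ell$ and $z'_n\ge0$. Hence
$$MF+o(F)\ge\sum_\ell(z_\ell-z'_\ell)=\sum_\ell\frac{I_\ell}{\ell},\qquad I_\ell=\mathbb E\,I(Y_\ell;W_{T_\ell}|W_{T_{<\ell}}).$$

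The set $T_{<\ell}$ contains $f_1,\dots,f_{\ell-1}$. Subadditivity over the $t_\ell$ draws therefore gives $\mathbb E\,H(W_{T_\ell}|Y_\ell,W_{T_{<\ell}})\le t_\ell\gamma_\ell$. Using $I_\ell\ge0$ and $\lambda/\ell\ge1/t_\ell$, we obtain
$$\lambda MF+o(F)\ge\sum_\ell\frac{I_\ell}{t_\ell}\ge\sum_\ell\frac{\mathbb E\,H(W_{T_\ell}|W_{T_{<\ell}})}{t_\ell}-\sum_\ell\gamma_\ell.$$
Apply (9), divide by $F$ and let $F\to\infty$. ∎

## Appendix B: Proof of Inequality (6)

*Step 1: Splitting the demand.* We choose $\pi_1,\dots,\pi_n$ in order. Among the distributions $\pi_\ell\le n\mathbf q-\sum_{j<\ell}\pi_j$, take one that maximizes
$$b_\ell=\frac{\mathbb E\,h(T_\ell|T_{<\ell})}{t_\ell}.$$
These distributions sum to $n\mathbf q$, so Theorem 1 gives $\sum_\ell b_\ell\le\beta R+\lambda M$.

Let $D_\ell$ be the support of the leftover demand $n\mathbf q-\sum_{j\le\ell}\pi_j$. The leftover has mass $n-\ell$, so $q(D_\ell)\ge1-\ell/n$. We claim that
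$$\mathbb E\,h(f|T_{\le\ell})\le b_\ell\qquad\text{for all }f\in D_\ell.\tag{10}$$

Let $u(f)$ be the expected conditional entropy of $f$ given $T_{<\ell}$ and the first $t_\ell-1$ draws of $T_\ell$. If $f\in D_\ell$ and $\pi_\ell(g)>0$, we may move a small mass $\epsilon$ of $\pi_\ell$ from $g$ to $f$. This changes $b_\ell$ by $\epsilon(u(f)-u(g))+O(\epsilon^2)$. Maximality gives $u(f)\le u(g)$, and so $u(f)\le\sum_g\pi_\ell(g)u(g)$.

The right side is the expected entropy added by the last draw. By submodularity it is at most $b_\ell$, the average over all $t_\ell$ draws. Since $\mathbb E\,h(f|T_{\le\ell})\le u(f)$, this proves (10).

As $\pi_{\ell+1}$ is supported on $D_\ell$, (10) and subadditivity give $b_{\ell+1}\le b_\ell$. With $H_\ell=\mathbb E\,h(T_{\le\ell})=\sum_{j\le\ell}t_jb_j$, they also give
$$h(C)\le\mathbb E\,h(C\cup T_{\le\ell})\le H_\ell+|C|\,b_\ell\qquad\text{for all }C\subseteq D_\ell.\tag{11}$$

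*Step 2: Covering $D_\ell$.* Let $N\ge1$ and $r\ge2(H_\ell/N+b_\ell)$. Let $C$ be a maximal subset of $D_\ell$ whose pairwise distances exceed $r$. Then every file of $D_\ell$ is within $r$ of a member of $C$.

We claim that $|C|\le N$. Otherwise $|C|\ge2$, so $r<1$ and every edge on $C\cup\{0\}$ is longer than $r$. Lemma 1 and (11) then give the contradiction
$$|C|\,r<\tau(C)\le2\big(H_\ell+|C|\,b_\ell\big)\le|C|\,r.$$

*Step 3: The upper layers.* Put $B_0=\sum_{j\le k}b_j$ and $B_1=\sum_{j>k}b_j$. We show that
$$\Sigma\le2B_0+8B_1.\tag{12}$$
This is trivial if $L=1$. Otherwise $k=\max\{1,\lambda\}$, and each $\ell_i/\lambda$ is an integer. Step 2 with $\ell=\ell_i$ and $N=\ell_i^2/\lambda$ gives
$$\ell_i\delta_i\le\frac{2\lambda H_{\ell_i}}{\ell_i}+2\ell_ib_{\ell_i}.$$

Since $b_j$ is nonincreasing, $\ell_ib_{\ell_i}\le2\sum_{\ell_{i-1}<j\le\ell_i}b_j$. So the second terms sum to at most $4B_1$.

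In the sum of the first terms, the coefficient of $b_j$ is at most $4\lambda t_j/\ell_{i(j)}$, where $i(j)$ is the least $i\ge1$ with $\ell_i\ge j$. This is at most 4, because $t_j\le\ell_{i(j)}/\lambda$. For $j\le k$ it equals 2, because $\lambda t_j=k$ and $\ell_1=2k$. So the first terms sum to at most $2B_0+4B_1$, which proves (12).

*Step 4: The base layer.* We bound (2) with a random choice of $S$, in the spirit of the sampling argument for rent-or-buy network design [21]. For $j\le k$, all $t_j$ equal $t=1/c$. Hence $H_k=tB_0$ and $b_k\le B_0/k$.

Apply Step 2 with $\ell=k$, $N=kt$ and $r=\theta=4B_0/k$, and let $C$ be the resulting set. Put $T=T_{\le k}$ and $S=C\cup T$. By Lemma 1 and (11),
$$c\,\mathbb E\,\tau(S)\le2c\,(H_k+kt\,b_k)\le4B_0.$$
The second term of (2) is $k\theta=4B_0$.

The files of $D_k$ contribute nothing to the third term. Outside $D_k$ we have $n\mathbf q=\sum_{j\le k}\pi_j$. The expectation of the third term is therefore at most
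$$\sum_{j\le k}\sum_f\pi_j(f)\,\mathbb E\,d(f,T).\tag{13}$$

For each of the $kt$ draws forming $T$, consider its distance to the nearest of the other draws and the null file. These distances sum to at most $\tau(T)$. Indeed, a repeated file contributes zero, and a file drawn once contributes at most its parent edge in the minimum spanning tree rooted at $0$.

A draw from $\pi_j$ is independent of the other draws, which form a subset of $T$. So its expected distance is at least $\sum_f\pi_j(f)\,\mathbb E\,d(f,T)$. Hence (13) is at most $\mathbb E\,\tau(T)/t\le2H_k/t=2B_0$.

Thus $A\le10B_0$. With (12), $\Gamma(\lambda)\le12(B_0+B_1)\le12(\beta R+\lambda M)$. ∎

## Appendix C: Proof of Theorem 4

*Upper bounds.* For each file $g$, fix a set $N(g)$ of exactly $\kappa$ files of its ensemble, including $g$. Consider the following Markov chain on sets $S\subseteq\mathcal F$. Draw a uniform file $f$, remove every $g\in S$ with $f\in N(g)$, and then insert $f$. Call the new set $S'$. This is a dynamic form of the Caro–Wei random selection [22].

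Let $S$ have a stationary distribution. The probability $p_g=\Pr(g\in S)$ satisfies $p_g=1/m+p_g(1-\kappa/m)$, so $p_g=1/\kappa$.

The set $S'$ contains $f$, and every removed file is within $\delta$ of $f$. Therefore
$$h(S)+h(f|S)=h(S\cup\{f\})\le h(S')+\delta\,\big|\{g\in S\setminus\{f\}:f\in N(g)\}\big|.$$
The set on the right has expected size $\sum_gp_g(\kappa-1)/m=1-1/\kappa$. By stationarity, $\mathbb E\,h(S')=\mathbb E\,h(S)$. Hence
$$\mathbb E|S|=m/\kappa,\qquad \mathbb E\,h(f|S)\le\bar\delta.$$

Divide the symbol positions into segments, one for each value of $S$, in proportion to its probability. On each segment, all receivers store the files of $S$, and each request is sent compressed against them. This achieves $(n\bar\delta,\,m/\kappa)$.

Storing these compressed versions of all $m$ files as well achieves $(0,\,m/\kappa+\bar\delta m)$. For $n=1$, memory sharing between these two points and $(1,0)$ gives the right side of (8).

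*Lower bounds.* We use Shearer's inequality [23]. If a random index set $J$ contains each index with probability at least $p$, then $\mathbb E\,H(U_J|Z)\ge p\,H(U|Z)$ for every random vector $U$ and every $Z$.

Suppose the library is written as a list of components, and the requested files contain each component with probability at least $p$. Take $Z$ to be all $n$ caches. Fano's and Shearer's inequalities give
$$R\ge p\,\big(h(\mathcal F)-nM\big).\tag{14}$$
Both libraries below consist of $m/\kappa$ independent groups of $\kappa$ files.

In the first, the files of a group share one uniform block of length $1-\delta$, and each has an independent private block of length $\delta$. Files of a group are at distance $\delta$, and $h(\mathcal F)=m/\kappa+\bar\delta m$. Apply (14) with the files as components and $p=\bar m/m$. This gives
$$R\ge\bar m\Big(\bar\delta+\frac1\kappa-\frac{nM}{m}\Big),$$
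which yields the lower bound at $M=m/\kappa$ and the second term of (8).

For the second, let $s=\kappa(1-\bar\delta)=\kappa-(\kappa-1)\delta$, an integer between 1 and $\kappa$. Each $s$-subset of a group has its own independent uniform block, of length $1/\binom{\kappa-1}{s-1}$. A file consists of the blocks of the subsets that contain it. Two files of a group share a fraction $(s-1)/(\kappa-1)=1-\delta$ of their bits, so they are at distance $\delta$. Also $h(\mathcal F)=m/s$. For $n=1$, apply (14) with the blocks as components and $p=s/m$. This gives $R\ge1-sM/m$, the first term of (8). ∎
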